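# DIRECTIONAL DERIVATIVES AND GENERIC DIFFERENTIABILITY IN NONSEPARABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. On a separable Banach space, a Lipschitzian function which has directional derivatives everywhere is generically Gâteaux-differentiable. We show that this fails on a weakly $K$-analytic space with a Gâteaux-differentiable norm. It fails there even for a function whose directional derivative is everywhere sublinear, and even for a function which is differentiable along every line.

The role of the space is studied by means of a game on the dual unit ball. A winning strategy for the second player restores generic differentiability, and such a strategy exists in a class strictly larger than that of the subspaces of Asplund generated spaces. The first player has a winning strategy if and only if some Lipschitzian function has a kink at generically every point.

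*Mathematics Subject Classification.* Primary 46G05; Secondary 46B26, 49J52, 91A44.

**Introduction.** This paper asks in which Banach spaces the existence of directional derivatives forces a locally Lipschitzian function to be generically Gâteaux-differentiable.

G. Lebourg proved that it does so in separable spaces [**11**, Theorem (3.8)], and raised the problem of a nonseparable extension. He also suggested that, as for convex functions, generic differentiability should be governed by the structure of the space. The separable theory has since been refined considerably [**3**], [**17**]. Nonseparable versions are due to Zhivkov [**21**] and, in the presence of a Lipschitzian *uniformly* Gâteaux-differentiable bump function, to Georgiev and Zlateva [**7**] and Zajíček [**20**]. The closest earlier result is that of Fabian and Preiss [**6**] (see also [**5**], [**8**]). They proved that, on a subspace of an Asplund generated space, every locally Lipschitzian function generically has an *intermediate derivative*, that is, a continuous linear functional lying between its lower and upper directional derivatives.

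The natural hypothesis, however, is a Gâteaux-differentiable norm. It makes continuous convex functions generically Gâteaux-differentiable, by the theorem of Preiss, Phelps and Namioka [**16**]. It makes Lipschitzian functions densely Gâteaux-differentiable, by the theorem of Preiss [**15**]. To our knowledge, it has remained undecided whether it also yields the conclusion of Lebourg, or that of Fabian and Preiss.

Our main result, Theorem (3.1), is that it yields neither. The counterexample lives on a weakly $K$-analytic space, whereas both conclusions hold on subspaces of weakly compactly generated spaces. The function can be chosen so that its epigraph has a convex tangent cone at every point. Thus the theorem of [**16**] does not extend from convex functions to Lipschitzian functions which are convex to first order.

The first section introduces a game on the dual ball and shows that a winning strategy for the second player implies both conclusions. The second section shows that the first player has a winning strategy exactly when some Lipschitzian function has a residual set of kinks. The third contains the counterexample. In the last section we construct a space which is favourable to the second player and does not embed in any Asplund generated space, so that the hypothesis of Fabian and Preiss is not necessary.

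No additional set-theoretic axiom is used. We do not claim that the game is always determined. If neither player has a winning strategy, we obtain only the weaker conclusion of Corollary (2.3).

**1. The generalized gradient and a game on the dual ball.** Let $E$ be a nonzero real Banach space and $B^*$ its dual unit ball, with the weak\*-topology. The open ball of centre $c$ and radius $R$ is $B(c,R)$. As in [**11**], we write
$$f_t(x)(h)=t^{-1}[f(x+th)-f(x)],\qquad df(x)(h)=\lim_{t\downarrow0}f_t(x)(h),$$
and $\partial f$ denotes Clarke's generalized gradient. A property is *generic* if it holds on a dense $G_\delta$ set. A space is *Asplund generated* if it contains a dense continuous linear image of an Asplund space.

For nonempty $V\subset B^*$ and $h\in E$, put
$$\sigma_V(h)=\sup_{u\in V}u(h),\qquad w(V,h)=\sigma_V(h)+\sigma_V(-h).$$
The *width* $w(V,\cdot)$ is a seminorm dominated by $2\|\cdot\|$.

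DEFINITION (1.1) In the game $G(E)$, at step $n=1,2,\dots$, player $\alpha$ chooses a nonempty set $K_n\subset B^*$, and player $\beta$ chooses a nonempty relatively open subset $V_n$ of $K_n$. Player $\beta$ wins if
$$\liminf_n w(V_n,h)=0\quad\text{for every }h\in E.$$
Otherwise $\alpha$ wins.

This is a variant of the fragmenting game of Kenderov and Moors [**10**], in which $\alpha$ has to choose $K_{n+1}\subset V_n$. Here he may start afresh at each step, because the generalized gradient of a Lipschitzian function need not have any minimality property.

The next lemma links the game to difference quotients. Its idea comes from [**6**].

LEMMA (1.2) *Let $f$ be $1$-Lipschitzian on a nonempty open set $U$. There is a nonempty set $K(U)\subset B^*$ with the following property. For every nonempty relatively open $V\subset K(U)$ and every $\varepsilon>0$, there are $t\in]0,\varepsilon[$ and a nonempty open $U'\subset U$ such that*
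$$-\sigma_V(-h)-\varepsilon\le f_t(x)(h)\le\sigma_V(h)+\varepsilon\qquad(x\in U',\ \|h\|\le1/\varepsilon).$$

PROOF. Let $C$ be the weak\*-closed convex hull of $\bigcup_{x\in U}\partial f(x)$, and let $K(U)$ be the set of its extreme points. Put $p=\sigma_C=\sigma_{K(U)}$. By the mean value theorem [**11**, Theorem (1.7)],
$$f(z)-f(y)\le p(z-y)\quad\text{whenever }[y,z]\subset U.\tag{1}$$

Choquet's lemma [**2**, Proposition 25.13] states that the open slices containing an extreme point form a base of its neighbourhoods in $C$. So there are $e\in E$ and $a>0$ such that every $u\in K(U)$ with $u(e)>p(e)-2a$ belongs to $V$. If $\|k\|\le a$ and $u\in K(U)\setminus V$, then $u(e+k)\le p(e)-a\le p(e)+\sigma_V(k)$. Hence
$$p(e+k)\le p(e)+\sigma_V(k)\qquad(\|k\|\le a).\tag{2}$$

The number $p(e)$ is the supremum over $U$ of Clarke's directional derivative in the direction $e$. We can therefore find $y\in U$ and $\tau\in]0,1/a[$ such that $B(y,2\tau(\|e\|+a))\subset U$ and
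$$f(x+\tau e)-f(x-\tau e)>2\tau p(e)-a\varepsilon^2\tau\tag{3}$$
for $x=y$. Let $U'$ be the set of the points of $B(y,\tau(\|e\|+a))$ which satisfy (3), and let $t=a\varepsilon\tau$.

Take $x\in U'$ and $\|h\|\le1/\varepsilon$, and put $k=a\varepsilon h$, so that $th=\tau k$. By (1),
$$[f(x+th)-f(x-\tau e)]+[f(x+\tau e)-f(x)]\le\tau p(e+k)+\tau p(e),$$
$$[f(x+\tau e)-f(x+th)]+[f(x)-f(x-\tau e)]\le\tau p(e-k)+\tau p(e).$$
Subtracting (3) from each line and using (2) gives the two required inequalities. □

LEMMA (1.3) *If $\beta$ has a winning strategy, he has one which ensures that $\lim_n w(V_n,h)=0$ for every $h\in E$.*

PROOF. Call a finite sequence of moves of $\alpha$ a *position*, and let $S(\pi)$ be the answer of a winning strategy to a nonempty position $\pi$. The new strategy keeps a finite set $P_n$ of positions, with $P_0=\{\varnothing\}$. If $P_{n-1}=\{\pi_1,\dots,\pi_m\}$ and $\alpha$ plays $K_n$, put
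$$A_0=K_n,\qquad A_i=S(\pi_i,A_{i-1}),\qquad V_n=A_m,$$
and obtain $P_n$ by adding to $P_{n-1}$ the $m$ positions $(\pi_i,A_{i-1})$. Then $V_n$ is nonempty and relatively open in $K_n$. Each position of $P_{n-1}$ has an extension $\pi\in P_n$ by one move such that $S(\pi)\supset V_n$.

Suppose that $w(V_{n_k},h)\ge\varepsilon>0$ for some $n_1<n_2<\cdots$. Starting from the empty position, we obtain positions $\pi^k\in P_{n_k}$, each extending the preceding one by one move, with $w(S(\pi^k),h)\ge\varepsilon$. They form a play which $S$ loses, a contradiction. □

THEOREM (1.4) *Suppose that $\beta$ has a winning strategy in $G(E)$, and let $f$ be locally Lipschitzian on an open set $\Omega\subset E$. For generically every $x\in\Omega$, there are $u\in E^*$ and positive numbers $t_n\to0$ such that*
$$f_{t_n}(x)(h)\to u(h)\quad\text{for every }h\in E.$$
*At such a point $u$ is an intermediate derivative of $f$. If $f$ has all its directional derivatives there, it is Gâteaux-differentiable there.*

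PROOF. We first check that $B^*$ is sequentially compact. Given a sequence in $B^*$, let $\alpha$ play its set $K_1$ of cluster points. After the answer $V_1$, choose a closed neighbourhood $W$ of a point of $V_1$ with $W\cap K_1\subset V_1$, and keep only the terms which lie in $W$. Let $\alpha$ play the set $K_2\subset V_1$ of cluster points of this subsequence, and so on. The diagonal subsequence has all its cluster points in $\bigcap V_n$. This set has at most one point, since $\beta$ wins. So the diagonal subsequence converges.

We now use the Banach–Mazur theorem [**9**, Theorem 8.33]. Two players alternately choose the terms of a decreasing sequence of nonempty open sets. A set is residual if the second player can force the intersection to lie in it.

Let $U_n$ be the $n$th move of the first player. After shrinking $U_1$ and multiplying $f$ by a positive constant, we may assume that $f$ is $1$-Lipschitzian on $U_1$. The second player submits $K_n=K(U_n)$ to the strategy of Lemma (1.3) and receives $V_n$. He applies Lemma (1.2) with $\varepsilon=1/n$, obtains $t_n$ and $U'$, and plays $U'$.

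Choose $u_n\in V_n$. For $x\in\bigcap U_n$ and $n\ge\|h\|$,
$$|f_{t_n}(x)(h)-u_n(h)|\le w(V_n,h)+1/n,$$
and the right side tends to $0$. It remains to pass to a convergent subsequence of $(u_n)$. □

The theorem contains that of Fabian and Preiss, as the next proposition shows. Recall from [**13**] that, if $Z$ is an Asplund space, every nonempty bounded subset of $Z^*$ has nonempty relatively weak\*-open subsets of arbitrarily small diameter. Let $T:Z\to E$ be a bounded operator and $\varepsilon>0$. Applying this fact to $T^*K$, we see that every nonempty $K\subset B^*$ has a nonempty relatively open subset $V$ such that
$$w(V,Tz)\le\varepsilon\|z\|\qquad(z\in Z).\tag{4}$$

PROPOSITION (1.5) *If $E$ is a closed subspace of an Asplund generated space $Y$, then $\beta$ has a winning strategy in $G(E)$.*

PROOF. Let $T:Z\to Y$ have dense range, with $Z$ an Asplund space, and let $R:Y^*\to E^*$ be the restriction map. Given $K_n$, take a minimal weak\*-compact subset $L$ of the unit ball of $Y^*$ such that $R(L)=\overline{K_n}$. Choose a nonempty relatively open $W\subset L$ satisfying (4) with $\varepsilon=1/n$.

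By minimality, $V_n=K_n\setminus R(L\setminus W)$ is nonempty. It is relatively open in $K_n$ and contained in $R(W)$. Hence $w(V_n,h)\le\|z\|/n+2\|h-Tz\|$ for all $h\in E$ and $z\in Z$, and $\beta$ wins. □

**2. Lipschitzian functions with generic kinks.** We say that $f$ has a *kink* at $x$ if, for some $h\in E$,
$$\liminf_{t\downarrow0}\,[f_t(x)(h)+f_t(x)(-h)]>0.$$
The conclusion of Theorem (1.4) cannot hold at such a point. If $f$ is Lipschitzian near $x$ and $df(x)$ exists and is sublinear, then $f$ has a kink at $x$ exactly when it is not Gâteaux-differentiable at $x$.

THEOREM (2.1) *For a Banach space $E$, the following are equivalent:*

(a) *$\alpha$ has a winning strategy in $G(E)$;*

(b) *some Lipschitzian function on $E$ has a kink at generically every point;*

(c) *some locally Lipschitzian function on a nonempty open set $\Omega\subset E$ has a kink at generically every point of $\Omega$.*

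To pass from (a) to (b) we shall glue together the support functions of the moves of $\alpha$. This requires a lemma. Put $\eta_n=2^{-n}/18$ and $a_n=\eta_n\exp(-1/\eta_n)$. Let $\varphi_n(s)$ be equal to $1$ for $0\le s\le a_n$, to $\eta_n\log(\eta_n/s)$ for $a_n\le s\le\eta_n$, and to $0$ for $s\ge\eta_n$.

LEMMA (2.2) *Let $g$ be $2$-Lipschitzian on $E$, and let $\mathcal B$ be a family of disjoint open balls. For each $B=B(c,R)\in\mathcal B$, let $q^B$ be $1$-Lipschitzian on $E$, and put*
$$v^B=q^B-g-(q^B-g)(c),\qquad g^B(z)=\varphi_n(\|z-c\|/R)\,v^B(z).$$
*Let $\tilde g=g+\sum_Bg^B$. For $x\in B(c,R)=B\in\mathcal B$, $t>0$ and $\|h\|\le1$,*
$$\big|\tilde g_t(x)(h)-(1-\lambda)g_t(x)(h)-\lambda q^B_t(x)(h)\big|\le18\eta_n,\tag{5}$$
*where $\lambda=\varphi_n(\max(\|x-c\|,t)/R)$. If $x$ lies in no ball of $\mathcal B$, then (5) holds with $\lambda=0$.*

PROOF. We have $|v^B(z)|\le3\|z-c\|$. Thus $|g^B|\le3\eta_nR$, and $g^B$ vanishes outside $B(c,\eta_nR)$. Put $y=x+th$.

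Suppose that $x\in B$, and let $m=\max(\|x-c\|,t)$. For $z=x$ or $z=y$, the number $s=\|z-c\|$ satisfies $|s-m|\le t$ and $s\le2m$. Therefore
$$|g^B(z)-\lambda v^B(z)|\le3\eta_n\,s\,|\log(s/m)|\le6\eta_nt,$$
the left side being zero if $s=0$.

Suppose next that a ball $B'\in\mathcal B$ of radius $R'$ does not contain $x$ and that $g^{B'}(y)\ne0$. There is at most one such ball. We have $t\ge(1-\eta_n)R'\ge R'/2$, so $|g^{B'}(y)|\le6\eta_nt$. Adding these estimates gives (5). □

PROOF OF THEOREM (2.1). The implication (b) ⇒ (c) is trivial.

(c) ⇒ (a). We may assume that $f$ is $1$-Lipschitzian on $\Omega$ and has a kink at each point of $\bigcap O_n$, where the $O_n$ are dense open subsets of $\Omega$. Let $U_1=\Omega$. At step $n$, player $\alpha$ plays $K(U_n)$. After the answer $V_n$, he applies Lemma (1.2) with $\varepsilon=1/n$ and obtains $t_n$ and $U'$. He takes for $U_{n+1}$ a ball of radius less than $1/n$ whose closure lies in $U'\cap O_n$.

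These balls have a common point $x$, and $f$ has a kink at $x$ in some direction $h$. For large $n$,
$$w(V_n,h)\ge f_{t_n}(x)(h)+f_{t_n}(x)(-h)-2/n.$$
So $\alpha$ wins.

(a) ⇒ (b). Fix a winning strategy for $\alpha$. We construct families $\mathcal B_n$ of disjoint open balls of radii at most $2^{-n}$, each family having dense union. Every ball will carry a finite play which follows the strategy and ends with a move of $\alpha$.

Let $\mathcal B_1$ be a maximal disjoint family of balls of radii at most $1/2$, all carrying the first move $K_1$. Suppose that $B=B(c,R)\in\mathcal B_n$ carries a play $\pi$ with last move $K$. Put
$$\delta_B=a_nR,\qquad V^B=\{u\in K\mid u(c)>\sigma_K(c)-\eta_n\delta_B\}.$$
Let $K^B$ be the answer of $\alpha$ to $(\pi,V^B)$, and put
$$q^B=\tfrac12(\sigma_K+\sigma_{K^B}).$$
Call $B(c,\eta_n\delta_B)$ the *core* of $B$. Complete it to a maximal disjoint family of balls contained in $B$, of radii at most $\eta_n\delta_B$. The core carries $(\pi,V^B,K^B)$, and the other balls carry $\pi$. The balls obtained from all $B\in\mathcal B_n$ form $\mathcal B_{n+1}$.

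Let $f^0=0$, and let $f^n$ be obtained from $f^{n-1}$ by Lemma (2.2), with the family $\mathcal B_n$ and the functions $q^B$. By (5), the Lipschitz constant of $f^n$ is at most $1+18\sum_{m\le n}\eta_m\le2$, so the induction can continue. The $f^n$ converge uniformly to a $2$-Lipschitzian function $f$.

For each $N$, the union of the cores of the balls of $\bigcup_{n\ge N}\mathcal B_n$ is open and dense. Hence generically every $x$ belongs to a ball $B_n\in\mathcal B_n$ for each $n$, and $B_{n+1}$ is the core of $B_n$ for infinitely many $n$. Fix such an $x$, and list all these indices as $n_1<n_2<\cdots$.

The balls $B_n$ determine a play $(K_k,V_k)$ which follows the strategy, with $V_k=V^{B_{n_k}}$. So there are a unit vector $h$ and $\varepsilon>0$ such that $w(V_k,h)\ge\varepsilon$ for all large $k$. The numbers $\delta_k=\delta_{B_{n_k}}$ decrease to $0$.

Let $k\ge2$ and $\delta_k\le t<\delta_{k-1}$. Write $D(g)=g_t(x)(h)+g_t(x)(-h)$, which is nonnegative when $g$ is convex. By (5),
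$$D(f^n)\ge(1-\lambda_n)D(f^{n-1})+\lambda_nD(q^{B_n})-36\eta_n,$$
with $\lambda_n\in[0,1]$. Here $\lambda_n=1$ for $n=n_{k-1}$, and $\lambda_n=0$ for $n>n_k$. For $n_{k-1}\le n\le n_k$, the function $q^{B_n}$ is the sum of $\frac12\sigma_{K_k}$ and a convex function. Consequently
$$D(f)\ge\tfrac12D(\sigma_{K_k})-36\sum_{n\ge n_{k-1}}\eta_n.$$

Since $x$ lies in the core of $B_{n_k}$, every $u\in V_k$ satisfies $u(x)\ge\sigma_{K_k}(x)-3\eta_{n_k}\delta_k$. As $t\ge\delta_k$, this gives $D(\sigma_{K_k})\ge w(V_k,h)-6\eta_{n_k}$. Thus $\liminf_{t\downarrow0}D(f)\ge\varepsilon/2$, and $f$ has a kink at $x$. □

COROLLARY (2.3) *Suppose that $\alpha$ has no winning strategy in $G(E)$. Then, for every locally Lipschitzian function, the points without a kink form a set of the second category in each nonempty open subset of its domain.*

**3. Generic nondifferentiability in a smooth space.** A Banach space is *weakly $K$-analytic* if it is the union of the values of a mapping from $\mathbb N^{\mathbb N}$ into its weakly compact subsets which is upper-semi-continuous for the weak topology.

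THEOREM (3.1) *There is a weakly $K$-analytic Banach space $E$ with a Gâteaux-differentiable norm which carries Lipschitzian functions $f$ and $g$ with the following properties.*

(a) *At every point $x$, $df(x)$ exists and is sublinear. At generically every point it is not linear.*

(b) *The restriction of $g$ to every line is everywhere differentiable. At generically every point $x$, $dg(x)$ is not linear.*

*In particular, $f$ and $g$ are Gâteaux-differentiable only on sets of the first category.*

The proof takes three lemmas and a proposition. We begin with the space, which is a modification of Talagrand's example [**18**].

Let $\mathcal N=\mathbb N^{\mathbb N}$, where $\mathbb N=\{1,2,\dots\}$, and write $b|m=(b(1),\dots,b(m))$. Let $H$ be the Hilbert space $\ell_2(\mathcal N;\mathbb R^2)$, with norm $|\cdot|$. For a finite sequence $s$ of length $m\ge0$ and $j\in\mathbb N$, let $P_{s,j}$ be the coordinate projection of $H$ associated with the set
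$$\{b\in\mathcal N\mid b|m=s,\ b(m+2)=j\}.$$
Put
$$\|x\|_0=\sup_s\sum_j|P_{s,j}x|\ \ge\ |x|.$$
We define $E$ as the closure of the finitely supported functions in the Banach space $\{x\in H\mid\|x\|_0<\infty\}$. For $b\in\mathcal N$ and $z\in\mathbb R^2$, let $J_bz\in E$ be the function equal to $z$ at $b$ and to $0$ elsewhere.

LEMMA (3.2) *The space $E$ is weakly $K$-analytic and has an equivalent Gâteaux-differentiable norm $\|\cdot\|\ge\|\cdot\|_0$.*

PROOF. We claim that $J_{b_n}z_n\to0$ weakly whenever $b_n\to b$, $b_n\ne b$ and $|z_n|\le1$. It suffices to treat the case where the first index $m_n$ at which $b_n$ differs from $b$ is strictly increasing.

If $s$ is not an initial segment of $b$, at most one $b_n$ extends $s$. If $s=b|m$, all but at most two of the $b_n$ extending $s$ satisfy $b_n(m+2)=b(m+2)$. Hence
$$\Big\|\sum_na_nJ_{b_n}z_n\Big\|_0\le3\Big(\sum_na_n^2\Big)^{1/2}$$
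for all finite sums, and the claim follows.

By the claim, $b\mapsto\{J_bz\mid|z|\le1\}$ is upper-semi-continuous for the weak topology. The union of its values is a total, weakly $K$-analytic subset of $E$. A Banach space containing such a subset is weakly $K$-analytic [**18**].

The existence of a smooth norm now follows from a theorem of Mercourakis [**12**], but here is a direct argument in the same spirit. For $u\in E^*$, put $\hat u(b)=u\circ J_b\in\mathbb R^2$, and let $N_s(u)$ be the supremum of $|\hat u(b)|$ over the $b$ extending $s$. These seminorms are weak\*-lower-semi-continuous and dominated by the dual norm $\|u\|_0$. By the claim, $N_{b|m}(u)\to|\hat u(b)|$ as $m\to\infty$. Choose $c_s>0$ with $\sum c_s=1$, and put
$$\|u\|^2=\tfrac12\Big(\|u\|_0^2+\sum_sc_sN_s(u)^2\Big).$$
This is the dual of an equivalent norm $\|\cdot\|\ge\|\cdot\|_0$ on $E$.

Suppose that $2\|u\|^2+2\|v\|^2=\|u+v\|^2$. By convexity the same equality holds for each $N_s$. In the limit, the parallelogram law gives $\hat u(b)=\hat v(b)$ for every $b$, so $u=v$. Thus the dual norm is strictly convex, and the norm of $E$ is Gâteaux-differentiable away from $0$. □

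In the rest of this section $E$ carries this smooth norm.

LEMMA (3.3) (i) *For every $\delta>0$ there is a differentiable $\theta:\mathbb R\to[-\delta,\delta]$ such that $0\le\theta'\le1$, and $\theta'=1$ on a dense open set.*

(ii) *There is a differentiable Lipschitzian $\chi:\mathbb R\to[0,1]$, equal to $0$ on $]-\infty,0]$ and to $1$ on $[1,\infty[$, which is locally constant on a dense open set.*

PROOF. We use two classical facts ([**19**]; [**1**, Chapter 2]). If an $F_\sigma$ set $M\subset\mathbb R$ has density $1$ at each of its points, there is an approximately continuous $\zeta:\mathbb R\to[0,1]$ which is positive exactly on $M$. A bounded approximately continuous function is everywhere the derivative of its indefinite integral.

Given a closed nowhere dense set $C$, choose an $F_\sigma$ set $M\subset C$ of density points of $C$ such that $C\setminus M$ is null, and let $\zeta$ be as above.

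For (i), take $C$ with complement of measure less than $\delta$. Choose a closed $F\subset M$ whose complement still has measure less than $\delta$, and put $d=\operatorname{dist}(\cdot,F)$. The function $d/(\zeta+d)$ is approximately continuous, vanishes on $F$, and equals $1$ off $C$. Let $\theta(r)=\int_0^rd/(\zeta+d)$.

For (ii), take $C\subset[0,1]$ of positive measure, and let $\chi(r)=\int_0^r\zeta\big/\int_0^1\zeta$. □

The next lemma shows how to copy a given function, locally and up to constants, by a uniformly small one.

LEMMA (3.4) *Let $B=B(c,R)\subset E$ and $\eta>0$. Let $v$ be a Lipschitzian function on $E$ with directional derivatives everywhere. There is a function $\gamma$ on $E$ such that:*

(a) *$|\gamma(y)|\le\eta\operatorname{dist}(y,E\setminus B)^2$ for every $y$;*

(b) *for all $x,y$ there is $\lambda\in[0,1]$ with $|\gamma(y)-\gamma(x)-\lambda(v(y)-v(x))|\le\eta\|y-x\|$;*

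(c) *for each $x\in B$ there are $\lambda\in[0,1]$ and $u\in E^*$ with $d\gamma(x)=\lambda\,dv(x)+u$;*

(d) *$\gamma-v$ is locally constant on a dense open subset of $B$.*

PROOF. For $k\ge1$, put $r_k=(1-2^{-k})R$ and $\chi_k(r)=\chi((r-r_k)/(r_{k+1}-r_k))$. Let $L_k$ be the Lipschitz constant of $\chi_k$. Choose a decreasing sequence $\delta_k>0$ with
$$2\delta_kL_k\le\eta,\qquad\delta_k\le\eta(R-r_{k+1})^2,$$
and let $\theta_k$ be given by Lemma (3.3) for $\delta=\delta_k$. Define
$$\Theta(a,r)=\theta_1(a)+\sum_k\chi_k(r)\,[\theta_{k+1}(a)-\theta_k(a)]\qquad(r<R),$$
and $\Theta(a,r)=0$ for $r\ge R$.

The sum is locally finite, so $\Theta$ is differentiable in the region $r<R$. It equals $\theta_1(a)$ for $r\le r_1$, and
$$\Theta(a,r)=(1-\chi_k(r))\theta_k(a)+\chi_k(r)\theta_{k+1}(a)\qquad(r_k\le r\le r_{k+1}).$$
It follows that $|\Theta(a,r)|\le\eta(R-r)^2$ for $r<R$. Moreover $\Theta(\cdot,r)$ is nondecreasing and $1$-Lipschitzian, and $\Theta(a,\cdot)$ is $\eta$-Lipschitzian.

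Put $\gamma(y)=\Theta(v(y),\|y-c\|)$. Then (a) and (b) hold. The chain rule gives (c), since the norm is Gâteaux-differentiable away from $0$ and $\Theta$ does not depend on $r$ for small $r$.

Every nonempty open subset of $B$ contains a ball $O$ on which all the functions $\chi_k(\|y-c\|)$ are constant. On $O$ we have $\gamma=\theta\circ v$, where $\theta$ is a convex combination of two of the $\theta_k$. So $\theta'=1$ on a dense open set. The interval $v(O)$ either is a single point or meets that set. In both cases $\gamma-v$ is constant on a nonempty open subset of $O$. This proves (d). □

Let now $\Psi:H\to\mathbb R$ be $1$-Lipschitzian and positively homogeneous, with directional derivatives everywhere. For each finite sequence $s$, put
$$p^s(x)=\sum_j\Psi(P_{s,j}x)\qquad(x\in E).$$
This function is $1$-Lipschitzian on $E$. By dominated convergence,
$$dp^s(x)(h)=\sum_jd\Psi(P_{s,j}x)(P_{s,j}h).\tag{6}$$

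PROPOSITION (3.5) *There is a $2$-Lipschitzian function $f$ on $E$, with directional derivatives everywhere, such that at each point $x$ one of the following holds:*

(i) *$df(x)=(1-\lambda)\,dp^s(x)+\lambda\,dp^{s'}(x)+u$ for some finite sequences $s,s'$, some $\lambda\in[0,1]$ and some $u\in E^*$;*

(ii) *there is $b\in\mathcal N$ such that $df(x)(h)=\Psi(J_bh(b))$ for every $h\in E$.*

*The second alternative holds at generically every point.*

PROOF. The function will resemble $p^{b|1},p^{b|2},\dots$ at successively smaller scales around a generic point. The integer $b(m+2)$ is chosen only when we know the smallest scale at which $p^{b|m}$ is felt. This is the reason for the index $m+2$ in the definition of $E$.

*Construction.* Put $\eta_n=2^{-n}$ in this proof. Write $s^-$ for the sequence $s$ without its last term. Let $f^0=p^\varnothing$. We construct functions $f^n$ and families $\mathcal B_n$ of disjoint open balls, each family having dense union. Every $B=B(c,R)\in\mathcal B_n$ has a label $s$ of length $n$ and a number $\rho\in]0,2^{-n}]$ such that:

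(A) $R\le\eta_n\rho$, and $f^{n-1}-p^{s^-}$ is constant on $B(c,\rho)$;

(B) if $n\ge2$, then $B(c,\rho)$ lies in a ball of $\mathcal B_{n-1}$ with label $s^-$, and
$$|P_{s|(n-2),\,s(n)}\,x|\le2\eta_n\rho\qquad(x\in B).$$

Once $\mathcal B_n$ is known, let $\gamma^B$ be given by Lemma (3.4) for the ball $B$, the function $v=p^s-p^{s^-}$ and $\eta=\eta_n$. Put
$$f^n=f^{n-1}+\sum_{B\in\mathcal B_n}\gamma^B.$$
Then, on the closure of $B$,
$$f^n=p^{s^-}+\gamma^B+\text{constant}.\tag{7}$$

For $\mathcal B_1$ take a maximal disjoint family of balls of radii at most $1/4$, with label $(1)$ and $\rho=1/2$. Let $n\ge2$, and let $B'\in\mathcal B_{n-1}$ have label $s'$. By (7) and Lemma (3.4)(d), $f^{n-1}-p^{s'}$ is locally constant on a dense open subset of $B'$. For each $c$ in this subset, choose $\rho\le2^{-n}$ so that $B(c,\rho)\subset B'$ and $f^{n-1}-p^{s'}$ is constant on $B(c,\rho)$. Since $\sum_j|P_{s'|(n-2),j}\,c|$ converges, we can then choose $j$ with
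$$|P_{s'|(n-2),j}\,c|\le\eta_n\rho.$$
Every ball $B(c,R)$ with $R\le\eta_n\rho$, labelled $(s',j)$, satisfies (A) and (B). Let $\mathcal B_n$ be a maximal disjoint family of balls obtained in this way. Its union is dense.

By (7) and Lemma (3.4)(b), $f^n$ is $2$-Lipschitzian on the closure of each ball of $\mathcal B_n$. Outside these balls it equals $f^{n-1}$. Cutting a segment at the boundaries of the balls which contain its ends, we see by induction that $f^n$ is $2$-Lipschitzian on $E$. By Lemma (3.4)(a), the $f^n$ converge uniformly to a $2$-Lipschitzian function $f$.

Lemma (3.4)(a) also gives the following estimate. If $\|y-x\|\le t$, and if $B\in\mathcal B_m$ either does not contain $x$ or has radius at most $t$, then
$$|\gamma^B(x)|\le\eta_mt^2,\qquad|\gamma^B(y)|\le\eta_mt^2.\tag{8}$$

*Points which lie in finitely many balls.* Let $n$ be the first index such that $x$ lies in no ball of $\mathcal B_n$. Then $x$ lies in no ball of a later family. By (8), $|f(y)-f^{n-1}(y)|\le\|y-x\|^2$ for every $y$. So $f$ and $f^{n-1}$ have the same directional derivatives at $x$. Alternative (i) is clear if $n=1$, and otherwise follows from (7) and Lemma (3.4)(c).

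*The other points.* These form a dense $G_\delta$ set. Let $x\in B_n\in\mathcal B_n$ for every $n$. The labels of the $B_n$ are the initial segments of some $b\in\mathcal N$. The associated numbers $\rho_n$ decrease to $0$.

Fix a finitely supported $h$ with $\|h\|\le1$, and put $\psi=\Psi(J_bh(b))$. For large $m$, no point of the support of $h$ other than $b$ extends $b|m$. Hence
$$p^{b|m}(x+th)-p^{b|m}(x)=\Psi(z+tJ_bh(b))-\Psi(z),\qquad z=P_{b|m,\,b(m+2)}\,x.$$
By (B), $|z|\le2\eta_{m+2}\rho_{m+2}$. Since $\Psi$ is $1$-Lipschitzian and positively homogeneous, we get, for large $m$,
$$|p^{b|m}_t(x)(h)-\psi|\le8\eta_{m+2}\qquad\text{for all }t\ge\rho_{m+2}/2.\tag{9}$$

Given a small $t>0$, choose $n$ with $\rho_{n+1}/2\le t<\rho_n/2$. We examine the three parts of
$$f=f^{n-1}+\gamma^{B_n}+(f-f^{n-1}-\gamma^{B_n}).$$
By (A), the function $f^{n-1}-p^{b|(n-1)}$ has the same value at $x$ and at $x+th$. The second part is governed by Lemma (3.4)(b). The balls $B_m$ with $m>n$ have radii at most $t$, so (8) bounds the third part by $t^2$ at both points. Thus, for some $\lambda\in[0,1]$,
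$$\big|f_t(x)(h)-(1-\lambda)\,p^{b|(n-1)}_t(x)(h)-\lambda\,p^{b|n}_t(x)(h)\big|\le\eta_n+2t.$$

Estimate (9) applies with $m=n-1$ and with $m=n$, and $n\to\infty$ as $t\to0$. Hence $f_t(x)(h)\to\psi$. Since $f$ is Lipschitzian, (ii) extends to every $h\in E$ by homogeneity and density. □

PROOF OF THEOREM (3.1). For (a), apply the proposition to $\Psi(y)=|y|$. Each $p^s$ is convex, so $df(x)$ is sublinear in both alternatives. In the second one, $df(x)(h)=|h(b)|$, which is not linear.

For (b), write $y(b)=(y_1(b),y_2(b))$, and put $\Psi(0)=0$ and
$$\Psi(y)=\frac1{5|y|^2}\sum_{b\in\mathcal N}\big(y_1(b)^3+y_2(b)^3\big)\qquad(y\ne0).$$
This function is odd and positively homogeneous. Away from $0$ it is Fréchet-differentiable, with gradient of norm at most $(3+2)/5=1$. So it is $1$-Lipschitzian, and $d\Psi(y)$ is odd for every $y$.

Let $g$ be the function given by the proposition. By (6), $dg(x)$ is odd in both alternatives. This means that $g$ is differentiable along every line. In the second alternative, $dg(x)$ takes the same value $1/5$ at $J_b(1,0)$, $J_b(0,1)$ and $J_b(1,1)$. It is therefore not additive. □

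COROLLARY (3.6) *On the space $E$, every continuous convex function is generically Gâteaux-differentiable, and every Lipschitzian function is densely Gâteaux-differentiable. Nevertheless:*

(a) *there is a Lipschitzian function whose epigraph has a convex outer tangent cone at every point of its graph, and which generically has no intermediate derivative;*

(b) *$\alpha$ has a winning strategy in $G(E)$.*

PROOF. The first sentence follows from Lemma (3.2), [**16**] and [**15**]. Let $f$ be as in Theorem (3.1)(a). The outer tangent cone at $(x,f(x))$ is the epigraph of $df(x)$ [**11**, Proposition (3.2)], so it is convex. An intermediate derivative at $x$ would have to equal $df(x)$, which is generically nonlinear. Finally, $f$ has a kink at generically every point, and Theorem (2.1) applies. □

Thus conditions (a) and (b) of [**11**, Theorem (3.8)] can hold at every point of a smooth space while its condition (c) fails. An earlier separation of this kind is Preiss's example of a Gâteaux-differentiable Lipschitzian function which is not generically Fréchet-differentiable [**14**].

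**4. Generic differentiability beyond Asplund generated spaces.** The space of §3 might suggest that the class found by Fabian and Preiss is the largest possible one. This is not so.

THEOREM (4.1) *There is a Banach space $E$ which is not isomorphic to a subspace of an Asplund generated space, and such that $\beta$ has a winning strategy in $G(E)$. In particular, the conclusion of Theorem (1.4) holds for every locally Lipschitzian function on an open subset of $E$.*

The space is built on a graph, whose construction was suggested by Reznichenko's families of trees (see [**4**, Chapter 8]). A *clique* is a set of pairwise joined vertices.

LEMMA (4.2) *There is a graph with vertex set $\Gamma$, and a colouring $c$ of its edges by positive integers, such that:*

(i) *the three edges of every triangle have distinct colours;*

(ii) *whenever $\Gamma=\bigcup_{k\ge1}\Gamma_k$, some $\Gamma_k$ contains an infinite clique.*

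PROOF. Let $u$ be a function from a countable set of vertices of a coloured graph into $\mathbb N$. Call it *admissible* if $u(\delta)$, $u(\delta')$ and $c(\delta,\delta')$ are distinct whenever $\delta,\delta'\in\operatorname{dom}u$ are joined.

Start with the empty graph and proceed in $\omega_1$ stages, taking unions at limit stages. At each stage add one new vertex for each admissible $u$ on the graph already built. Join it exactly to the points $\delta\in\operatorname{dom}u$, with colours $u(\delta)$. Property (i) follows by considering the vertex of a triangle which was added last.

Let $u$ be admissible, and let $Z$ be a countable set of vertices disjoint from $\operatorname{dom}u$. Denote by $[u,Z]$ the set of the vertices outside $Z$ which are joined to no point of $Z$ and are joined to each $\delta\in\operatorname{dom}u$ with colour $u(\delta)$. This set is nonempty, because $Z\cup\operatorname{dom}u$ is present at some countable stage. Call $(u,Z)$ a *condition* if moreover $\operatorname{dom}u$ is finite. A condition $(u',Z')$ *extends* $(u,Z)$ if $u'\supset u$ and $Z'\supset Z$.

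Let $\Gamma=\bigcup\Gamma_k$. We claim that, for every countable $Z_0$, there are an integer $k$ and a condition $(u,Z)$ with $Z\supset Z_0$ such that $\Gamma_k$ meets $[u',Z']$ for every extension $(u',Z')$ of $(u,Z)$. Otherwise we could choose successive extensions $(u_k,Z_k)$ of $(\varnothing,Z_0)$ with $[u_k,Z_k]\cap\Gamma_k=\varnothing$. The nonempty set $[\bigcup u_k,\bigcup Z_k]$ would then meet no $\Gamma_k$.

Apply the claim $\omega_1$ times, taking for $Z_0$ the union of the domains previously obtained. Infinitely many of the resulting conditions share the same $k$. Call them $(u_i,Z_i)$, $i\in\mathbb N$. Their domains are pairwise disjoint. Put
$$Y=\bigcup_i(Z_i\cup\operatorname{dom}u_i),\qquad Y_i=Y\setminus\operatorname{dom}u_i,$$
and fix pairwise distinct integers $n_{ij}$ for $j<i$. We choose inductively
$$\gamma_i\in\Gamma_k\cap[u_i',Y_i],$$
where $u_i'$ extends $u_i$ by $u_i'(\gamma_j)=n_{ij}$ for $j<i$.

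To see that this is possible, let $j<i$. The vertex $\gamma_j$ lies neither in $Y_j$ nor in $\operatorname{dom}u_j$, so it lies outside $Y$. It is joined to no point of $\operatorname{dom}u_i$, since $\operatorname{dom}u_i\subset Y_j$. Also $c(\gamma_j,\gamma_l)=n_{lj}$ for $j<l<i$. Hence $(u_i',Y_i)$ is a condition extending $(u_i,Z_i)$.

The $\gamma_i$ form an infinite clique in $\Gamma_k$. □

PROOF OF THEOREM (4.1). The cliques form a compact subset of $\{0,1\}^\Gamma$. Let $L$ be the locally compact space of nonempty cliques, and let $E=C_0(L)$. For a finite nonempty clique $F$, let $e_F$ be the indicator function of $\{A\in L\mid F\subset A\}$. By the Stone–Weierstrass theorem, the $e_F$ span a dense subspace of $E$. We identify $E^*$ with the space of finite signed Radon measures on $L$.

For a finite $\Phi\subset\Gamma$, let $N(\Phi,n)$ consist of $\Phi$ and the vertices joined to a point of $\Phi$ by an edge of colour at most $n$. Put $N(\Phi)=\bigcup_nN(\Phi,n)$. By Lemma (4.2)(i), a clique meets $N(\Phi,n)$ in at most $(n+1)|\Phi|$ points.

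Let $\mathcal F$ be the family of the finite nonempty cliques contained in $N(\Phi,n)$. Then $z\mapsto\sum z_Fe_F$ is a bounded operator from the Asplund space $c_0(\mathcal F)$ into $E$, of norm at most $2^{(n+1)|\Phi|}$. By (4), every nonempty subset of $B^*$ has a nonempty relatively open subset $V$ with
$$w(V,e_F)\le1/n\quad\text{for all }F\subset N(\Phi,n).\tag{10}$$

We describe the answer of $\beta$ to $K_n$. Let $M=\sup_{\mu\in K_n}\|\mu\|$. Choose a finite linear combination $x$ of the $e_F$, with $\|x\|\le1$, such that
$$W_n=\{\mu\in K_n\mid\mu(x)>M-1/n\}$$
is nonempty. Let $\Phi_n$ be the union of the cliques occurring in $x$, and let $L_n=\{A\in L\mid A\cap\Phi_n\ne\varnothing\}$. Since $x$ vanishes off $L_n$, every $\mu\in W_n$ satisfies $|\mu|(L\setminus L_n)<1/n$. If $F\not\subset N(\Phi_n)$, then $e_F$ vanishes on $L_n$, and therefore
$$w(W_n,e_F)\le2/n.\tag{11}$$
Player $\beta$ chooses a nonempty relatively open $V_n\subset W_n$ satisfying (10) for $\Phi=\Phi_1\cup\dots\cup\Phi_n$.

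Fix $F$. If $F\subset N(\Phi_m)$ for some $m$, then (10) applies to $F$ at all sufficiently late steps. Otherwise (11) applies at every step. In both cases $w(V_n,e_F)\to0$. By density, $w(V_n,h)\to0$ for every $h\in E$, so $\beta$ wins.

Suppose finally that $E$ is contained in a Banach space $Y$, with $\|x\|_Y\ge a\|x\|$ on $E$ for some $a>0$. Let $T:Z\to Y$ be a bounded operator with dense range. Let $\Gamma_k$ be the set of the $\gamma$ for which $\|Tz-e_{\{\gamma\}}\|_Y\le a/4$ for some $z$ with $\|z\|\le k$. These sets cover $\Gamma$, so one of them contains an infinite clique $\{\gamma_i\}$. Let $(z_i)$ be the corresponding bounded sequence in $Z$.

Evaluating at subsets of this clique, we find $\|\sum\lambda_ie_{\{\gamma_i\}}\|\ge\frac12\sum|\lambda_i|$ for all finite sums. Hence
$$\Big\|T\sum\lambda_iz_i\Big\|_Y\ge\frac a4\sum|\lambda_i|.$$
So $Z$ contains an isomorphic copy of $\ell_1$ and is not an Asplund space. □
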